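# A Resampling Proof of the Training Guarantee for Plume Identification With Random Sensor Errors

Claude

*Autonomous unpublished manuscript*

**Abstract -** Rao gave a distribution-free bound on the probability that a trained network of three sensors misses the origin of a product-form plume. His proof uses Vapnik-Chervonenkis theory. A shorter known argument, from the theory of tolerance limits, applies Hoeffding's inequality at a population quantile. We present a proof that needs none of these tools: we rerun a few randomly picked training experiments and evaluate the probability of one event in two ways. The experiments are assumed independent, future plumes follow their average distribution, and the same source estimator is used during and after training. Sensor errors within an experiment may have any joint distribution. In this setting we recover Rao's bounds and sample sizes with smaller constants.

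**Keywords:** Sensor network, plume identification, difference triangulation, tolerance limits, resampling, sample size.

## 1 Introduction

A network of intensity sensors can locate a chemical or radiological release by comparing readings taken at different sites. When the readings are noisy, it should report a region together with a bound on the probability that the region misses the source.

Rao [14] studied this problem for product-form plumes and the Difference Triangulation Method (DTM). The size $\gamma$ of the reported region is selected from $l$ laboratory experiments. Suppose that regions of this size miss a fraction $\epsilon_l<\epsilon$ of the training sources. His main result [14, Theorem 3] bounds the chance that their true miss probability exceeds $\epsilon$ by

$$\frac{(el)^4}{4}\,e^{-\eta^2l/32},\qquad \eta=\epsilon-\epsilon_l. \tag{1}$$

The proof computes a Vapnik-Chervonenkis (VC) dimension, and then invokes a growth-function bound and a uniform convergence theorem (see [1]).

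Once the source estimator is fixed, selecting $\gamma$ is the tolerance-limit problem of Wilks [17]. The simplest earlier proof that we know for a prescribed $\epsilon_l$ is that of Vovk [16, Proposition 2a], as presented by Duchi [4, Section 2.1] and recently extended in [13]. It introduces a population quantile, handles atoms by one-sided continuity, and reduces the claim to a deviation of a Bernoulli sum. The exponential decay then comes from Hoeffding's inequality [8], which needs its own proof. A bound for all $\gamma$ at once follows from a union bound or from the Dvoretzky-Kiefer-Wolfowitz inequality [5, 12]. The latter has recent short proofs [10, 15] and a version for non-identical distributions [2].

We replace the quantile, the reduction and the concentration inequality by one construction:

(i) pick $m$ training experiments at random, rerun them, and overwrite their recorded errors;

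(ii) the new list of errors is independent of the picks, so the picks are unlikely to be all near its top; and

(iii) if $\gamma$ has few training misses and all the reruns miss, then the picks are all near the top.

The argument uses only independence and $1-x\le e^{-x}$. Ties and non-identical distributions need no separate treatment. It applies to independent experiments with a fixed source estimator, and it bounds the miss probability under the average training distribution.

Several of the ingredients are known. Reading the $m$th moment of an error probability as the chance of $m$ fresh failures is used by Campi and Garatti [3] and Zhivotovskiy [18] for identically distributed samples. The case $m=1$ is the leave-one-out argument (see [6]). Products over small index sets underlie the combinatorial proofs of Chernoff's bound in [7, 9, 11]. Our contribution is the overwriting argument, which we have not seen used for this purpose. We claim no improvement over the best known tolerance bounds.

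Section 2 recalls DTM. Section 3 describes the training and gives the proof. Section 4 compares sample sizes and examines the assumptions.

## 2 Difference Triangulation Method

We follow the model of [14]. At time $t$ and distance $r$ from its source $s$, the plume has intensity $A(t)e^{-r}$. Sensors at points $S_1,S_2,S_3$ of the plane give simultaneous measurements $M_1,M_2,M_3$. For $j=2,3$, let

$$\Delta_{1j}(x)=\|x-S_1\|-\|x-S_j\|,\qquad \delta_{1j}=\ln(M_j/M_1).$$

Exact measurements satisfy $\delta_{1j}=\Delta_{1j}(s)$. DTM searches for a point $\hat s$ at which each $\Delta_{1j}(\hat s)$ agrees with $\delta_{1j}$ to within a given resolution. The region of precision $\gamma$ around this point is

$$R_{\hat s;\gamma}=\{x: d(x,\hat s)\le\gamma\},\qquad d(x,y)=\max_{j=2,3}|\Delta_{1j}(x)-\Delta_{1j}(y)|.$$

Thus the source is missed exactly when the *error* $d(s,\hat s)$ exceeds $\gamma$.

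We keep the search resolution at the small value used in training, so $\gamma$ changes the size of the region but not its center. In [14] one symbol denotes both the resolution and the size. A fixed center is what justifies the step there that the largest training error gives no training misses. Moving centers are treated in Section 4. In Section 3 we use only that $\hat s$ is a fixed measurable function of the measurements.

## 3 Sensor Network Training

### 3.1 Training Procedure

For $i=1,\dots,l$, experiment $i$ has the following steps [14]:

(i) Select a source $s_i$ and a time $t_i$, either deterministically or at random.

(ii) Expose the sensors to the intensities given by the plume equation, and record their measurements.

(iii) Compute the estimate $\hat s_i$ and its error $\gamma_i=d(s_i,\hat s_i)$.

The experiments are independent, but need not be identically distributed. The three measurements within an experiment may be arbitrarily correlated. For real $x$, define the miss probability and the empirical error by

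$$P(x)=\frac1l\sum_{i=1}^l\Pr\{\gamma_i>x\},\qquad \hat P(x)=\frac1l\,\#\{i:\gamma_i>x\}.$$

If training and future plumes have a common distribution, as the VC argument requires, then $P(x)$ is the probability of missing a future source at precision $x$. If the training sources and times are fixed arbitrarily, it is the miss probability for a plume drawn uniformly from them, with fresh sensor errors.

A *trained precision* $\gamma$ is any real measurable function of the training data. Examples are $\gamma_{\max}=\max_i\gamma_i$ and $\gamma_{\min}=\min_i\gamma_i$. Evaluating the two functions above at $\gamma$ gives random variables $P(\gamma)$ and $\hat P(\gamma)$.

### 3.2 Performance Analysis

All statements in this section are in the setting of Section 3.1. We begin with the choice $\gamma_{\max}$, which is a special case of Theorem 3 below.

**Theorem 1** *For every $\epsilon\in(0,1)$,*
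$$\Pr\{P(\gamma_{\max})>\epsilon\}<2e^{-\epsilon l/4}.$$

**Corollary 2** *For $\epsilon,\delta\in(0,1)$, we have $\Pr\{P(\gamma_{\max})>\epsilon\}<\delta$ whenever*
$$l\ge\frac4\epsilon\ln\frac2\delta.$$

The empirical error $\epsilon_l$ in (1) depends on the sample. To read (1) as a numerical bound, one may prescribe either $\epsilon$ and $\epsilon_l$, or only their difference. We prove both versions.

**Theorem 3** *Let $\gamma$ be any trained precision.*

*(a) Let $k\ge0$ be an integer, let $k/l<\epsilon<1$, and put $\eta=\epsilon-k/l$. Then*
$$\Pr\{\hat P(\gamma)\le k/l\ \text{ and }\ P(\gamma)>\epsilon\}<2e^{-\eta^2l/(4\epsilon)}.$$

*(b) For every $\eta\in(0,1)$,*
$$\Pr\{P(\gamma)>\hat P(\gamma)+\eta\}<2l\,e^{-\eta^2l/4}.$$

**Proof** Let $B$ be the event in (a), and put $m=\lfloor\eta l/2\rfloor$, so that $(k+m)/l\le\epsilon-\eta/2$. Keeping $\gamma$ at its trained value, do the following $m$ times with fresh randomness: pick $i$ uniformly from $\{1,\dots,l\}$, rerun experiment $i$, and overwrite the $i$th entry of the list of errors. Let $T$ be the event that every picked position holds one of the $k+m$ largest entries of the final list, with ties broken by index.

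Whichever positions are picked, the final list has the same distribution as the original list. It is therefore independent of the picks, and

$$\Pr(T)=\Big(\frac{k+m}{l}\Big)^m.$$

On the other hand, given the training data, all $m$ new errors exceed $\gamma$ with probability $P(\gamma)^m$. If they do and $B$ holds, then at most $k+m$ entries of the final list exceed $\gamma$, and these include every picked entry. So $T$ occurs, and

$$\Pr(T)\ge\epsilon^m\Pr(B).$$

Comparing the two displays, and using $m>\eta l/2-1$ and $\eta\le\epsilon$, we get

$$\Pr(B)\le\Big(1-\frac{\eta}{2\epsilon}\Big)^m\le e^{-m\eta/(2\epsilon)}<e^{1/2}\,e^{-\eta^2l/(4\epsilon)}.$$

This proves (a). For (b), sum (a), with $\epsilon=k/l+\eta$, over the at most $l$ values of $k=l\hat P(\gamma)$ for which $k/l+\eta<1$. □

Theorem 1 is part (a) with $k=0$, since $\hat P(\gamma_{\max})=0$. Solving for $l$ gives Corollary 2.

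Theorem 3 also holds simultaneously for all $\gamma\in[\gamma_{\min},\gamma_{\max}]$. Indeed, rounding $\gamma$ down to a training error preserves $\hat P$ and cannot decrease $P$. It therefore suffices to apply the theorem to the first $\gamma_i$ at which the event in question occurs, or to $\gamma_1$ if there is none.

Both bounds are smaller than (1), because $2l<(el)^4/4$ and $\epsilon<1$. They also give Rao's sample sizes. The bound in (a) is at most $\delta$ when $l\ge4\epsilon\eta^{-2}\ln(2/\delta)$. With $u=\eta^2l/8$, the bound in (b) equals $16\eta^{-2}ue^{-2u}<16\eta^{-2}e^{-u}$, so it is below $\delta$ when

$$l\ge\frac8{\eta^2}\ln\frac{16}{\eta^2\delta}.$$

Both requirements are met by the sample size of [14],

$$l=\frac{64}{\eta^2}\Big[8\ln\frac{24}{\eta}+\ln\frac1{4\delta}\Big]=\frac{64}{\eta^2}\ln\frac{24^8}{4\eta^8\delta},$$

and also by its variant with 12 in place of 24.

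The prefactor in (1) is $4(2el/4)^4$, the value that the VC bound gives in dimension four. If the prefactor in [14] is instead read as $(\epsilon l)^4/4$, part (a) implies that version whenever $\epsilon l\ge2$. That version cannot hold without a restriction: for $l=1$ and a continuous error distribution, the probability in Theorem 1 equals $1-\epsilon$.

## 4 Numerical Results and Examples

Table 1 lists sufficient sample sizes for $\gamma_{\max}$, computed from the respective formulas. For this particular precision, the classical bound $(1-\epsilon)^l$ is sharper than ours and is also elementary. The simplification concerns Theorem 3, where training misses are allowed and the quantile argument needs a binomial tail estimate.

| $\epsilon$ | Rao [14] | $e^{-2\epsilon^2l}$ [4, 16] | Corollary 2 | $(1-\epsilon)^l$ [17] |
|---|---|---|---|---|
| 0.20 | $6.4\times10^4$ | 38 | 74 | 14 |
| 0.10 | $2.9\times10^5$ | 150 | 148 | 29 |
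| 0.05 | $1.3\times10^6$ | 600 | 296 | 59 |

Table 1: Sample sizes for $\delta=0.05$. Rao's values are rounded to two digits.

The rest of this section concerns the assumptions and is not needed for the proof above. Some link between training and future plumes is unavoidable, since the sensors could be exact at the training intensities and badly biased at all others.

The fixed center cannot simply be dropped either. If the search is run at resolution $\gamma$, and is known only to meet that resolution, then the guarantees can fail. To see this, fix a source inside the sensor triangle and a small $b>0$. Let the gain of $S_3$ add to $\delta_{13}$ an error $Z$ that is uniform on $[3b,4b]$. Let the training search be exact, so that the $\gamma_i$ are copies of $Z$.

There are countably many finite unions of rational intervals with total length below $b/2$. Assign one such union $U_x$ to each rational $x$, using every union on a dense set of $x$, and put $U_x=\emptyset$ for irrational $x$. A search at resolution $x\in[3b,4b]$ is permitted to return an estimate with error $Z-2b$ if $Z\in U_x$, and $Z+2b$ otherwise. Its region then contains the source exactly when $Z\in U_x$. Almost surely $\gamma_{\max}$ is irrational, and so has miss probability one. For $l\ge2$, almost surely some $x\in[\gamma_{\min},\gamma_{\max}]$ has no training misses but miss probability above $1/2$.

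However, (1) remains valid with moving centers if $\gamma$ is fixed in advance or is selected among $\gamma_1,\dots,\gamma_l$, as in the simulations of [14]. Let $Q(x)$ and $\hat Q(x)$ be the true and empirical miss rates of any jointly measurable family of regions. Theorem 3 uses only the independence of the errors. For fixed $x$, we may thus apply it to the 0-1 miss indicators with threshold zero.

For $x=\gamma_j$, condition on experiment $j$. This fixes $x$ and leaves the indicators independent, with average mean within $1/l$ of $Q(x)$. For $1/l<\eta<1$, part (b) and a sum over $j$ give

$$\Pr\{Q(\gamma_j)>\hat Q(\gamma_j)+\eta\text{ for some }j\}\le2l^2e^{-(\eta-1/l)^2l/4}<4l^2e^{-\eta^2l/4}.$$

For $0<\eta\le1/l$, the last expression exceeds one and so is still a valid bound. In both cases it is smaller than (1).

## 5 Conclusions

For independent training experiments and a fixed source estimator, Rao's guarantee follows from one observation: rerunning randomly picked experiments produces a list of errors that is independent of the picks. The resulting proof covers every trained precision and arbitrary correlations among the sensors, with the miss probability taken under the average training distribution. It uses neither the plume equation nor the geometry of the regions. It therefore applies unchanged to more sensors and to other fixed estimators, whenever a miss means that a real-valued error exceeds a threshold.
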